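# Dichotomies for Optimisation over the Efficient Set on Classes of Polytopes Closed under Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimisation over the efficient set is meant to spare the decision maker the enumeration of all non-dominated extreme points. We ask on which classes of multi-objective linear programmes it can do so. Fix $q\geq 2$ and a class of explicitly described polytopes that is closed under Cartesian powers and has polynomially bounded integer edge directions, as 0/1 polytopes and totally unimodular systems do. We prove, without any complexity assumption, that two worst-case quantities are polynomially related for $q$ objectives: the number of non-dominated extreme points, and the size of a smallest linear programming formulation of the convex hull of the efficient set. Without the condition on edge directions the relation holds up to a logarithmic factor in the exponent. Under that condition and a non-uniform, almost-everywhere form of FPT ≠ W[1], we also obtain an algorithmic dichotomy. A fixed linear function of $q+1$ objectives with a positive coefficient can be maximised over the non-dominated set in polynomial time if and only if the problems with $q$ objectives have polynomially many non-dominated extreme points.

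**Keywords:** Multi-objective optimisation, optimisation over the efficient set, extension complexity, parametric complexity.

## 1. Introduction

A planner who routes traffic or assigns staff under several criteria has to implement a single efficient solution. If the planner's preferences are given by a linear function, this solution can be found in two ways. One may compute all non-dominated extreme points and compare them, or one may optimise over the efficient set directly. Research on the second approach rests on the expectation that it is cheaper.

Liu and Ehrgott [15] give a structural reason for this expectation. For a linear function of the objective values with a positive coefficient, they show that an optimum is attained at what they call an incomplete vertex. Accordingly, their dual algorithm visits only the boundary of the weight set, where one objective has weight zero. With two objectives this leaves four linear programmes to solve. With $p$ objectives it leaves enumeration problems with $p-1$ objectives.

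Can this remaining enumeration be avoided as well? NP-hardness of the general problem does not answer the question, because feasible sets in applications have structure. There might be classes of problems with very large non-dominated sets over which one can nevertheless optimise quickly.

We show that, among classes that are closed under Cartesian powers and have polynomially bounded integer edge directions, there are none. For linear programming formulations of the convex hull of the efficient set this is unconditional (Theorem 2). For arbitrary algorithms it holds under a non-uniform, almost-everywhere form of FPT ≠ W[1] (Theorem 3). On these classes, and under this hypothesis, enumeration with one objective removed therefore runs in polynomial time whenever any algorithm does. Without the condition on edge directions our bounds lose a logarithmic factor in the exponent (Theorems 2 and 4). The number of objectives is fixed throughout.

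Section 2 contains the notation and Section 3 reviews related results. In Section 4 we derive upper bounds from the boundary of the weight set. Section 5 is the core of the paper. It shows that a large non-dominated set, whatever its origin, can be made to search through the assignments of a constraint system. Section 6 deduces the lower bounds, and Section 7 applies them to network problems.

## 2. Preliminaries

A multi-objective linear programme (MOLP) $(X,C)$ with $p$ objectives is

$$\min\{Cx : x\in X\},\qquad X=\{x\in\mathbb R^n: Ax\geq b\}. \tag{1}$$

The data are rational, $X$ is nonempty and bounded, and $A$ has rows $A_1,\dots,A_m$. Weights and linear functions are row vectors, vector inequalities are componentwise, and logarithms are binary. We write $F(u)$ for the face of $X$ on which $u$ is minimal.

Let $X_E$ be the efficient set and $\mathcal P=CX+\mathbb R^p_{\geq0}$ the upper image. The set $X_E$ is the union of the faces $F(\lambda C)$ with $\lambda>0$, see [6]. The faces of $\mathcal P$ exposed by positive weights are exactly its bounded faces, and their union is the non-dominated set $\mathcal P_N$. We denote by $N(X,C)$ the number of vertices of $\mathcal P$, that is, of non-dominated extreme points.

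Optimisation over the efficient set has an objective space form,

$$\max\{\mu y: y\in \mathcal P_N\}, \tag{2}$$

and a decision space form,

$$\max\{hx: x\in X_E\}. \tag{3}$$

If $\mu$ is a unit vector, (2) asks for a component of the nadir point. If $\mu\leq0$ or $p\leq2$, then (2) reduces to linear programming [15].

By *length* we mean binary encoding length. A bound $L$ on the length of an MOLP satisfies $L\geq\max\{2,m+1,n\}$. A rational object is *short* if its length is polynomial in that of the data under discussion. The polynomial may depend on the number of objectives. We use three standard facts [23, Chapter 10]:

- The vertices of $X$ are short.
- A nonzero short number has absolute value between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$.
- A feasible linear system with short rows has a short solution, however many rows it has.

**Definition 1** A *class* $\mathcal C$ is a set of systems $(A,b)$ as in (1). It is *closed under powers* if with $X$ it contains the block diagonal system of $X^R=X\times\dots\times X$ for every $R$. Let $\Delta(X)$ be the least positive integer such that each edge of $X$ is parallel to an integer vector with entries in $[-\Delta(X),\Delta(X)]$. The class has *small edge directions* if $\Delta(X)$ is bounded by a polynomial in the length of $(A,b)$.

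We have $\Delta(X)=1$ for 0/1 polytopes, and also for totally unimodular $A$ with arbitrary $b$.

The *extension complexity* $\operatorname{xc}(Z)$ of a polytope $Z$ is the least number of inequalities in a linear system whose solution set projects onto $Z$. Thus $\operatorname{xc}(\operatorname{conv}X_E)$ is the size of a smallest extended formulation that turns (3) into a linear programme for all $h$.

**Definition 2** For a class $\mathcal C$, consider all MOLPs over $\mathcal C$ with $q$ objectives and length at most $L$. Let $N_q(L)$ be the largest value of $N(X,C)$ among them, and $E_q(L)$ the largest value of $\operatorname{xc}(\operatorname{conv}X_E)$. Both are taken to be at least 1.

An algorithm *on* $\mathcal C$ only has to be correct when $X$ belongs to $\mathcal C$.

## 3. A Review of Complexity Results

### 3.1. Hardness of particular problems

Fülöp [8] related (3) to bilevel linear programming and established its NP-hardness. Sugishita and Carvalho [24] show that bilevel linear programming remains NP-complete with one upper-level variable. They build a polytope that decodes this variable into a truth assignment. Disser and Skutella [5] construct networks on which the successive shortest path algorithm implicitly solves NP-hard problems. In each of these results the feasible set is designed for the reduction. In our setting it is given, and we may only take copies of it.

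### 3.2. Parametric complexity

The number $N_2$ counts the pieces of a parametric linear programme. It is quasi-polynomial for shortest paths [3, 9, 12, 18] and exponential for minimum cost flows [20]. For fixed $q$, polynomially many edge directions imply that $N_q$ is polynomial [19].

Large parametric complexity is known to give lower bounds in restricted models. Examples are parallel machines without bit operations, by Mulmuley [17], and monotone arithmetic formulas, by Hrubeš and Yehudayoff [13]. We know of no earlier result that derives the hardness of (2) or (3) from it for a general class.

### 3.3. Results for all classes

Theorems stating that one structural parameter governs tractability on every class are known for homomorphism problems [11] and for inference in graphical models [4]. Theorem 3 follows this pattern, and the use of non-uniform advice is taken from [4]. We do not use the Exponential Time Hypothesis, whose refutation has recently been announced, see [16].

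## 4. Upper Bounds from the Boundary of the Weight Set

Let $C_{-k}$ be $C$ without row $k$, and define $y_{-k}$ likewise. Let $V_k$ consist of those $y\in CX$ for which $y_{-k}$ is a non-dominated extreme point of $(X,C_{-k})$ and $y_k$ is as small as possible given $y_{-k}$. Clearly $V_k\subseteq\mathcal P_N$.

Proposition 1 is a form of the boundary principle of [15]. For nadir values the reduction to $p-1$ objectives is due to Ehrgott and Tenfelde-Podehl [7].

**Proposition 1** *Let $p\geq2$ and let $\mu$ have a positive component. Then (2) has an optimal solution in $V_k$ for some $k$ with $\mu_k>0$.*

*Proof.* Some vertex $y^*$ of $\mathcal P$ is optimal, and it is exposed by an open set of positive weights $\lambda$. Shrink this set so that, throughout it, a single index $k$ is the unique minimiser of $\lambda_i/\mu_i$ over the $i$ with $\mu_i>0$.

Put $t=\lambda_k/\mu_k>0$ and $\lambda'=\lambda-t\mu$. Then $\lambda'_k=0$ and $\lambda'_{-k}>0$. The map $\lambda\mapsto\lambda'_{-k}$ is linear and surjective, hence open. We may therefore choose $\lambda$ so that $\lambda'_{-k}$ exposes a vertex of the upper image of $(X,C_{-k})$.

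Let $y'\in V_k$ correspond to this vertex. Then $\lambda y^*\leq\lambda y'$ and $\lambda'y'\leq\lambda'y^*$. Adding these gives $t\mu y^*\leq t\mu y'$. □

**Proposition 2** *Fix $q$ and any class. Problem (2) with $q+1$ objectives and problem (3) with $q$ objectives can be solved in time polynomial in $L$ and $N_q(L)$. Moreover, $E_q(L)\leq L\,N_q(L)^q$.*

*Proof.* For fixed $q$, the dual variant of Benson's algorithm lists the non-dominated extreme points in time polynomial in their number and the input length [2]. One further linear programme per point gives $V_k$. Proposition 1 then solves (2), unless $\mu\leq0$, in which case linear programming suffices.

If an upper image in $\mathbb R^q$ has $N$ vertices, it has at most $N^q$ nonempty bounded faces, since each is determined by at most $q$ vertices. As $q$ is fixed, these faces can be computed from the vertices in polynomial time. Their preimages are faces of $X$ whose union is $X_E$. One linear programme per face solves (3), and Balas' formulation of the convex hull of a union [1] uses at most $(m+1)N^q$ inequalities. □

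## 5. Embedding Constraint Systems in the Efficient Set

Fix $q\geq2$ and let $\Lambda=\{\lambda\in\mathbb R^q:\lambda>0,\ \sum_k\lambda_k=1\}$.

The idea is to give many copies of $X$ almost the same objectives. Efficiency forces all copies to use a common weight, so they usually select the same vertex. When the weight exposes an edge, however, each copy selects the endpoint favoured by its own perturbation. The copies then reveal the direction of the edge. If there are many such directions, they can serve as the assignments of a constraint system.

### 5.1. Efficient edges

**Definition 3** A matrix $G\in\mathbb Q^{q\times n}$ is *generic* if it is injective on every face of $X$ of dimension at most $q$, and the difference $\ell=G_1-G_2$ of its first two rows is nonconstant on every edge. An edge of $X$ is *efficient* if it equals $F(\lambda G)$ for some $\lambda\in\Lambda$.

For generic $G$ we have

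$$\dim F(\lambda G)\leq q-1\quad\text{for all }\lambda\neq0. \tag{4}$$

Otherwise $G$ would map a $q$-dimensional face injectively into a hyperplane of $\mathbb R^q$. For an edge $e$, let $d_e$ be the difference of its endpoints, oriented so that $\ell d_e>0$.

**Proposition 3** *For every MOLP $(X,C)$ with $q$ objectives there is a short generic $G$ whose efficient edges have $D$ distinct directions, where $(D+1)^{q-1}\geq N(X,C)$.*

*Proof.* For each vertex $y$ of $\mathcal P$ choose a short $\lambda^y\geq(1,\dots,1)$ with $\lambda^y(Cv-y)\geq1$ for all vertices $v$ of $X$ with $Cv\neq y$. If $G$ is within a suitable short distance of $C$, then $F(\lambda^yG)\subseteq F(\lambda^yC)$ for all $y$. These faces are pairwise disjoint. Each is the full preimage of a bounded face of the new upper image, so $N(X,G)\geq N(X,C)$.

The polytope $X$ has at most $2^m$ faces. For each face of dimension $j\in\{1,\dots,q\}$ take the determinant of the first $j$ rows of $G$ on a basis of its direction space. For each edge take also the value of $G_1-G_2$ on its direction. The product of these polynomials in $G$ is nonzero, has degree at most $(q+1)2^m$, and vanishes at all non-generic matrices. It cannot vanish on a whole grid with $(q+1)2^m+1$ values per entry. Hence $G$ can be chosen short and generic.

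Suppose that $\lambda\in\Lambda$ and that $F(\lambda G)$ contains an edge $e$. By (4), $G$ is injective on this face, so $Ge$ is a bounded edge of the upper image. It is exposed by some $\lambda'\in\Lambda$, and injectivity on $F(\lambda'G)$ gives $F(\lambda'G)=e$. Thus $e$ is efficient and $\lambda Gd_e=0$.

The $D$ hyperplanes $\lambda Gd_e=0$ cut $\Lambda$ into at most $(D+1)^{q-1}$ open convex regions. On each region $F(\lambda G)$ is always a single vertex, and hence constant. Every vertex of the upper image arises from one of these regions. □

With more than two objectives, a weight can expose a face of higher dimension, where the copies need not agree on an edge. We therefore single out edges with a polynomial family of shifts.

Let $\mathcal I$ be the family of subsets of $\{1,\dots,m\}$ with at most $q-2$ elements, including the empty set. Put $A_I=\sum_{i\in I}A_i$, and let $\|u\|=\max_{x,x'\in X}u(x-x')$.

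We say that $g$ *isolates* the edge $e$ *with margin* $\gamma$ if $g$ is constant on $e$ and is larger by at least $\gamma$ at every vertex outside $e$. In that case $F(g+u)\subseteq e$ whenever $\|u\|<\gamma$. If also $ud_e\neq0$, then $F(g+u)$ is the endpoint determined by the sign of $ud_e$.

**Proposition 4** *For generic $G$ there are short numbers $\gamma_0,\varepsilon,\gamma>0$, with $\varepsilon\|A_I\|+\gamma\leq\gamma_0$ for all $I\in\mathcal I$, such that the following hold.*

1. *Every efficient edge is isolated with margin $\gamma_0$ by $\lambda G$ for some $\lambda\in\Lambda$.*
2. *Let $\sum_k\lambda_k=1$ and $\lambda\geq(-1,\dots,-1)$, and let $e$ be an edge of $F(\lambda G)$. Then $\lambda G+\varepsilon A_I$ isolates $e$ with margin $\gamma$ for some $I\in\mathcal I$.*

*Proof.* We may assume that $X$ has more than two vertices. Let $v$ be an endpoint of $e$, and let $w$ range over the vertices outside $e$.

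(1) The system $\lambda\geq(1,\dots,1)$, $\lambda Gd_e=0$, $\lambda G(w-v)\geq1$ is feasible, so it has a short solution. Normalising gives a short margin $\gamma_0$ valid for all efficient edges. Choose a short $\varepsilon>0$ with $\varepsilon\|A_I\|\leq\gamma_0/2$ for all $I$.

(2) By (4), $e$ is reached from $F(\lambda G)$ by passing to a facet at most $q-2$ times. So there is $I\in\mathcal I$ with
$$e=\{x\in F(\lambda G):A_ix=b_i\text{ for all }i\in I\},$$
and then $F(\lambda G+\varepsilon A_I)=e$.

For fixed $e$, the weights allowed in statement 2 form a polytope. We have just shown that the continuous function

$$\lambda\mapsto\max_{I\in\mathcal I\text{ tight on }e}\ \min_w\ (\lambda G+\varepsilon A_I)(w-v)$$

is positive on it. Subdivide the polytope by the hyperplanes on which two of the affine functions in this formula agree. The minimum is attained at a vertex of the subdivision. That vertex solves a regular $q\times q$ system with short coefficients, so the minimum is positive and short. Take a short $\gamma\leq\gamma_0/2$ below all these minima. □

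### 5.2. Testing an edge with two copies

**Definition 4** A *test* is a pair $(a,a')$ of rational row vectors, both nonconstant on every edge of $X$. An edge $e$ *passes* if $ad_e$ and $a'd_e$ have the same sign, and *fails* otherwise. Its *penalty* is $0$ if it passes and $|(a-a')d_e|>0$ if it fails.

**Example 1** Let $X$ have vertices $(0,3),(1,1),(3,0),(3,3)$, let $G$ be the identity, and take $a=(1,1)$, $a'=(3,1)$. Perturb the objectives of two copies of $X$ by small multiples of $a$ and $a'$.

The weight $(2/3,1/3)$ exposes the edge of direction $(1,-2)$, which fails. The copies select $x=(1,1)$ and $x'=(0,3)$, and $(a-a')(x'-x)=2$ is the penalty. The weight $(1/3,2/3)$ exposes the edge of direction $(2,-1)$, which passes, and both copies select $(1,1)$.

Put $\kappa(e)=|\{I\in\mathcal I:A_Id_e=0\}|$. This number lies between 1 and $|\mathcal I|$ and depends only on the direction of $e$.

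**Proposition 5** *Let $G$ be generic and let $(a_j,a'_j)$, $j=1,\dots,r$, be tests with penalties $w_j(e)$. There are an MOLP $(X^R,\hat C)$ with $q$ objectives and linear functions $\pi_0,\dots,\pi_r$, of total length polynomial in that of $X$, $G$ and the tests, with the following properties.*

1. *For every efficient edge $e$ of $X$, some positive weighted sum of $\hat C$ has a unique minimiser $x^e$, and*
$$\pi_0(x^e)=\ell d_e,\qquad \pi_j(x^e)=\kappa(e)w_j(e)\quad(j\geq1).$$
2. *For every efficient vertex $x$ of $X^R$ there is a possibly empty set $\mathcal E$ of edges of $X$ with*
$$\pi_0(x)=\sum_{e\in\mathcal E}\ell d_e,\qquad \pi_j(x)\geq\sum_{e\in\mathcal E}w_j(e)\quad(j\geq1).$$

*Proof.* Take $\gamma_0,\varepsilon,\gamma$ from Proposition 4. Choose a short $\eta>0$ and then a short $\delta\in(0,1]$ such that, for all test vectors $a$, all edges $e$ and all $I\in\mathcal I$,

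$$\eta\|a\|<\gamma/2,\qquad \eta|ad_e|<\varepsilon|A_Id_e|\ \text{ if }A_Id_e\neq0, \tag{5}$$

$$\delta\|\ell\|<\gamma/2,\qquad \delta\,\ell d_e<\eta|ad_e|. \tag{6}$$

We use $R=2+2r|\mathcal I|$ copies of $X$, each with a *shift*. Copies $x^+$ and $x^-$ have shifts $\delta\ell$ and $-\delta\ell$. For each $j$ and $I$, copies $x_{jI}$ and $x'_{jI}$ have shifts $\varepsilon A_I+\eta a_j$ and $\varepsilon A_I+\eta a'_j$.

On a copy with shift $u$, row $k$ of $\hat C$ is $G_k+u$. For $\lambda\in\Lambda$, the minimisers of $\lambda\hat C$ thus form the product of the faces $F(\lambda G+u)$. Define

$$\pi_0=\ell(x^--x^+),\qquad \pi_j=\sum_{I\in\mathcal I}(a_j-a'_j)(x'_{jI}-x_{jI}). \tag{7}$$

If $x\in F(g+u)$ and $x'\in F(g+u')$, adding the two optimality inequalities gives $(u-u')(x'-x)\geq0$. Hence every term in (7) is nonnegative on the efficient set.

(1) Let $\lambda G$ isolate $e$ with margin $\gamma_0$. Every shift $u$ has $\|u\|<\gamma_0$ and $ud_e\neq0$, so every copy has a unique minimiser, which is an endpoint of $e$. We get $x^--x^+=d_e$.

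If $A_Id_e\neq0$, then $x_{jI}=x'_{jI}$ by (5). If $A_Id_e=0$, these two copies follow the signs of $a_jd_e$ and $a'_jd_e$, and their term in (7) equals $w_j(e)$.

(2) Let $x$ minimise $\lambda\hat C$ with $\lambda\in\Lambda$, and put $g=\lambda G$. We first find an $\ell$-increasing edge path from $x^+$ to $x^-$ in which each edge $e$ lies in $F(g+t_e\ell)$ for some $|t_e|\leq\delta$.

Let $t$ decrease from $\delta$ to $-\delta$. Between consecutive breakpoints, $\ell$ is constant on $F(g+t\ell)$, so this face is a vertex. At a breakpoint the optimal vertex changes from the $\ell$-minimal to the $\ell$-maximal vertex of $F(g+t\ell)$. Within any face, every vertex can be reached from the $\ell$-minimal vertex by an increasing path, and has an increasing path to the $\ell$-maximal vertex. Concatenating such paths at $t=\delta$, at the breakpoints and at $t=-\delta$ gives the required path. Let $\mathcal E$ be its edge set. Then $\pi_0(x)=\sum_{e\in\mathcal E}\ell d_e$.

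For $e\in\mathcal E$ we have $g+t_e\ell=\lambda'G$ with $\lambda'=\lambda+t_e(1,-1,0,\dots,0)$. By Proposition 4 there is $I_e$ such that $g+t_e\ell+\varepsilon A_{I_e}$ isolates $e$ with margin $\gamma$. The objective of copy $x_{jI_e}$ differs from this function by $\eta a_j-t_e\ell$. By (5) and (6), the copy selects the endpoint of $e$ determined by the sign of $a_jd_e$. The same holds for $x'_{jI_e}$ and $a'_j$. So the term of $\pi_j$ with index $I_e$ equals $w_j(e)$.

Finally, if $I_e=I_{e'}$, the two isolating functions differ by $(t_e-t_{e'})\ell$, and $\|(t_e-t_{e'})\ell\|<\gamma$. This forces $e=e'$. The terms just found are therefore distinct, and all other terms are nonnegative. □

For a rational row vector $u$, the *zero test* of $u$ is $(Ku+\ell/2,\,Ku-\ell/2)$. Here $K$ is short and so large that $K|ud_e|>\ell d_e$ whenever $ud_e\neq0$. An edge fails this test exactly when $ud_e=0$, and its penalty is then $\ell d_e$.

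### 5.3. Reading words from edge directions

Let $\Sigma=\{0,1\}^\beta$, identified with $\{0,\dots,2^\beta-1\}$. A *word* is an element of $\Sigma^s$. A *pattern* $(J,\sigma)$ consists of a nonempty set $J$ of at most three positions and some $\sigma\in\Sigma^J$. A word $z$ *matches* the pattern if $z_J=\sigma$.

**Definition 5** An *$(s,\beta)$-code* for $(X,G)$ consists of a list $\mathcal T$ of tests, a list $U_{J,\sigma}$ of row vectors for each pattern, and an integer $\kappa$. Edges that pass all tests in $\mathcal T$ are *admissible*. We require that a word $z(e)$ can be assigned to each admissible edge so that:

1. the number of $u\in U_{J,\sigma}$ with $ud_e=0$ is 1 if $z(e)$ matches $(J,\sigma)$, and 0 otherwise;
2. every word equals $z(e)$ for some admissible efficient edge with $\kappa(e)=\kappa$.

As before, $D$ is the number of directions of efficient edges. The first construction uses pairwise independent hashing, in the manner of Valiant and Vazirani [25].

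**Proposition 6** *Let $\Delta=\Delta(X)$. If $D>n\Delta|\mathcal I|\,2^{2s\beta+1}$, there is an $(s,\beta)$-code of length polynomial in $\Delta$, $2^\beta$ and the length of $(X,G)$.*

*Proof.* Represent each efficient direction by an integer vector in $[-\Delta,\Delta]^n$ whose first nonzero entry is positive. Group these vectors by the position $i_0$ of that entry, its value $\alpha$, and the value $\kappa$ of $\kappa(e)$. Some group $S$ has more than $2^{2s\beta+1}$ elements.

Let $\mathcal T$ consist of the zero tests of the following linear functions of $d$:

- the coordinate $d_{i_0}$;
- $\nu' d_i-\nu d_{i_0}$, for all $i$ and all integers $|\nu|\leq\Delta$, $1\leq\nu'\leq\Delta$ such that $\alpha\nu/\nu'$ is not an integer in $[-\Delta,\Delta]$.

For an edge direction with $d_{i_0}\neq0$, each ratio $d_i/d_{i_0}$ equals $\nu/\nu'$ for some integers $|\nu|\leq\Delta$, $1\leq\nu'\leq\Delta$. Hence an edge is admissible exactly when it is parallel to an integer vector $\bar d\in[-\Delta,\Delta]^n$ with $\bar d_{i_0}=\alpha$. In particular, the edges represented in $S$ are admissible.

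Choose a prime $Q>\max\{2\Delta,2s2^\beta\}$ that is at most twice this bound. For $k=1,\dots,s$ choose $f_k\in\{0,\dots,Q-1\}^n$ and $r_k\in\{0,\dots,Q-1\}$ independently and uniformly, and put

$$z_k=\big((f_k\bar d+r_k)\bmod Q\big)\bmod 2^\beta .$$

The elements of $S$ are distinct modulo $Q$, so their words are pairwise independent. Each takes a given value with probability at least $2^{-s\beta}(1-2^\beta/Q)^s\geq2^{-s\beta-1}$. By Chebyshev's inequality, a given word is missed with probability at most $2^{s\beta+1}/|S|<2^{-s\beta}$. We can therefore fix a choice for which every word occurs.

The integers $f_k\bar d$ lie in $[-B,B]$, where $B=nQ\Delta$. For $J=\{k_1,\dots,k_{|J|}\}$ put $f_J=\sum_i(2B+1)^{i-1}f_{k_i}$. The value $\nu=f_J\bar d$ determines each $f_{k_i}\bar d$, and hence $z_J$. Let $U_{J,\sigma}$ contain the function $d\mapsto\alpha f_Jd-\nu d_{i_0}$ for each of the at most $(2B+1)^3$ values $\nu$ that yield $\sigma$. This gives the first requirement of Definition 5.

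Since $s\leq\log D\leq m$, the length is as claimed. □

The second construction needs no bound on the edge directions.

**Proposition 7** *If $D\geq|\mathcal I|(m+1)^{2s\beta}$, there is an $(s,\beta)$-code of length polynomial in $2^\beta$ and the length of $(X,G)$.*

*Proof.* The set $\{i:A_id_e=0\}$ determines the direction of $e$, because the constraints tight on $e$ have rank $n-1$. For some $\kappa$, the efficient edges with $\kappa(e)=\kappa$ thus give at least $(m+1)^{2s\beta}$ such sets. By the Sauer–Shelah lemma [21], there are $2s\beta$ indices on which these sets induce every subset.

Arrange these indices in $s\beta$ pairs $(i,i')$, one for each bit of a word. We shall make an edge admissible exactly when, in each pair, precisely one of $A_id_e$ and $A_{i'}d_e$ vanishes. The bit records which one.

Let $\theta>0$ be short and so small that, for each polynomial in $\theta$ below and each $d_e$, the lowest-order nonzero term determines the sign. For a set $W$ of indices put $u_W=\sum_{i\in W}\theta^iA_i$. Then $u_Wd_e=0$ if and only if $A_id_e=0$ for all $i\in W$.

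For each pair, $\mathcal T$ contains the zero test of $u_{\{i,i'\}}$ and the two tests

$$\big(A_i-\theta u+\theta^2\ell,\ \ \theta A_i-u+\theta^2\ell\big),\qquad u=\pm A_{i'}.$$

If $A_id_e$ and $ud_e$ are both nonzero, such a test fails exactly when they have the same sign. If at least one of them is zero, the two test values are nonzero and of equal sign. This gives the intended admissible edges, and all words occur.

Finally, let $U_{J,\sigma}=\{u_W\}$, where $W$ contains, for each bit of $\sigma$, the index that has to vanish. □

### 5.4. The embedding

A *constraint system* $\varphi$ is a finite list of forbidden patterns. Let $\operatorname{viol}_\varphi(z)$ count the entries of the list that $z$ matches. The system is *satisfiable* if this number is zero for some word. The preceding propositions combine as follows.

**THEOREM 1** *For each $q\geq2$ there is a constant $c$ with the following property. Let $(X,C)$ have $q$ objectives and length at most $L$, let $s,\beta\geq1$, and suppose that*

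$$\text{(A)}\ \ N(X,C)\geq\big(L\,\Delta(X)\,2^{s\beta}\big)^c\qquad\text{or}\qquad\text{(B)}\ \ N(X,C)\geq L^{cs\beta}.$$

*Then there are an MOLP $(X^R,\hat C)$ with $q$ objectives, an integer $1\leq\kappa\leq L^{q-2}$, and linear functions $\Psi_0$ and $\Psi_{J,\sigma}$ such that the functions $\Psi_\varphi=\Psi_0+\sum_{(J,\sigma)\in\varphi}\Psi_{J,\sigma}$ satisfy:*

1. *For each word $z$ there are $\rho_z\geq1$ and a point $x^z$, the unique minimiser of a positive weighted sum of $\hat C$, with*
$$\Psi_\varphi(x^z)=\rho_z\big(\kappa\operatorname{viol}_\varphi(z)-1\big)\quad\text{for all }\varphi.$$
2. *If $\varphi$ is unsatisfiable, then $\Psi_\varphi\geq0$ on the efficient set of $(X^R,\hat C)$.*

*The MOLP and the functions $\Psi_0,\Psi_{J,\sigma}$ have total length at most $(L\Delta(X)2^\beta)^c$ in case (A), and at most $(L2^\beta)^c$ in case (B).*

*Proof.* Take $G$ from Proposition 3, and note that $|\mathcal I|\leq L^{q-2}$. For large $c$, condition (A) implies the hypothesis of Proposition 6 and condition (B) implies that of Proposition 7. Either way we obtain a code.

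Apply Proposition 5 to $\mathcal T$ together with the zero tests of all vectors in all lists $U_{J,\sigma}$. Choose a short $M$ with $Mw_j(e)\geq\ell d_e$ whenever $e$ fails a test $j\in\mathcal T$. Put

$$\Psi_0=M\sum_{j\in\mathcal T}\pi_j-\pi_0,$$

and let $\Psi_{J,\sigma}$ be the sum of the $\pi_j$ that belong to $U_{J,\sigma}$.

For a word $z$ choose an edge $e$ as in the second requirement of Definition 5, and let $x^z=x^e$. Part 1 of Proposition 5 gives the identity in statement 1 with $\rho_z=\ell d_e$. Multiplying all functions by a short positive constant makes every $\rho_z$ at least 1.

Let $\varphi$ be unsatisfiable and let $x$ be an efficient vertex. Part 2 of Proposition 5 bounds $\Psi_\varphi(x)$ from below by a sum over $e\in\mathcal E$. An inadmissible edge makes a nonnegative contribution, by the choice of $M$. An admissible edge contributes a positive multiple of $\operatorname{viol}_\varphi(z(e))-1\geq0$. Since the efficient set is a union of faces, statement 2 follows. □

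On a class with small edge directions, the factors $\Delta(X)$ can be dropped from Theorem 1 by enlarging $c$. We do so below.

## 6. The Lower Bounds

### 6.1. Linear programming formulations

We need three published results. Let $\operatorname{rank}_+$ denote nonnegative rank. For $f\geq0$ on a Boolean cube, let $\deg f$ be its degree as a multilinear polynomial. Let $\deg_+f$ be the least $d$ such that $f$ is a sum of nonnegative functions that each depend on at most $d$ variables.

**(R1)** (Yannakakis [26].) Any matrix of slacks of valid inequalities for a polytope $Z$, evaluated at points of $Z$, has nonnegative rank at most $\operatorname{xc}(Z)+1$.

**(R2)** (Grigoriev [10], Schoenebeck [22].) There is a constant $c_1$ such that for all large $s$ there is an unsatisfiable 3-CNF formula $\psi$ with $s$ variables and at most $c_1s$ clauses, together with a linear functional $\tilde{\mathbb E}$ on functions on $\{0,1\}^s$. This functional satisfies $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}\operatorname{viol}_\psi=0$, and it is nonnegative on all nonnegative functions of at most $s/c_1$ variables. Here $\operatorname{viol}_\psi$ counts violated clauses.

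**(R3)** (Kothari, Meka and Raghavendra [14].) There is a constant $c_2$ such that for $\nu\geq2$ and $\beta=\lceil c_2\log\nu\rceil$ there is a function $\chi:\Sigma\times\Sigma\to\{0,1\}$ with the following property. For every $f\geq0$ on $\{0,1\}^\nu$ with mean 1, the matrix with entries $f(\chi(a_1,z_1),\dots,\chi(a_\nu,z_\nu))$, for $a,z\in\Sigma^\nu$, satisfies

$$\log\operatorname{rank}_+\ \geq\ \frac{\beta}{c_2}\big(\deg_+(f+1/\nu)-c_2\deg f\big).$$

**THEOREM 2** *Let $q\geq2$ and let $\mathcal C$ be closed under powers. There is a constant $c$ such that for all $L\geq2$,*

$$E_q(L)\leq L\,N_q(L)^q\qquad\text{and}\qquad N_q(L)\leq\big(L\,E_q(L^c)\big)^{c\log L}.$$

*If $\mathcal C$ has small edge directions, then moreover*

$$N_q(L)\leq\big(L\,E_q(L^c)\big)^{c}.$$

*In particular, $E_q$ is quasi-polynomially bounded if and only if $N_q$ is. With small edge directions, $E_q$ is polynomially bounded if and only if $N_q$ is.*

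*Proof.* The first inequality is Proposition 2. For the others we may assume that $L$ is large.

Take an MOLP that attains $N_q(L)$. Put $\nu=L^q$ and $\beta=\lceil c_2\log\nu\rceil$. Use condition (A) of Theorem 1 for the last inequality and condition (B) for the general one. Let $s$ be the largest integer for which the condition holds.

If there is no such $s$, or if $s$ is below a suitable constant, then $N_q(L)\leq L^{O(1)}$ in case (A) and $N_q(L)\leq L^{O(\log L)}$ in case (B), which suffices. So let $s$ be large. Note that $s\leq L$, because $N_q(L)\leq2^L$.

Theorem 1 gives an MOLP over $\mathcal C$ of length $L^{O(1)}$. Let $Z$ be the convex hull of its efficient set. For unsatisfiable $\varphi$ the inequality $\Psi_\varphi\geq0$ is valid for $Z$, and its slack at $x^z$ is $\kappa\rho_z(\operatorname{viol}_\varphi(z)-1/\kappa)$. By (R1), and after scaling columns,

$$\operatorname{xc}(Z)+1\geq\operatorname{rank}_+\big(\operatorname{viol}_\varphi(z)-1/\kappa\big)_{\varphi,z}, \tag{8}$$

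where $\varphi$ ranges over any finite family of unsatisfiable systems.

Take $\psi$ from (R2). The function $\operatorname{viol}_\psi-1/\kappa$ is nonnegative. It is not identically zero, since $\tilde{\mathbb E}$ maps it to $-1/\kappa$. Its mean $\omega$ therefore lies in $(0,c_1s]$. Regard $f=(\operatorname{viol}_\psi-1/\kappa)/\omega$ as a function of $\nu$ variables by adding dummy variables.

Since $\kappa\omega\leq c_1L^{q-1}<\nu$, we have $\tilde{\mathbb E}(f+1/\nu)=1/\nu-1/(\kappa\omega)<0$. Fixing the dummy variables in any decomposition of $f+1/\nu$ and applying $\tilde{\mathbb E}$ shows that $\deg_+(f+1/\nu)>s/c_1$. Also $\deg f\leq3$. The matrix in (R3) thus has nonnegative rank $2^{\Omega(s\beta)}$.

For a row index $a$, let $\varphi_a$ list, for each clause of $\psi$, the patterns on its positions for which the bits $\chi(a_k,z_k)$ violate that clause. Then

$$\operatorname{viol}_{\varphi_a}(z)=\operatorname{viol}_\psi\big(\chi(a_1,z_1),\dots,\chi(a_s,z_s)\big),$$

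so $\varphi_a$ is unsatisfiable. Apart from the factor $\omega$ and repeated rows and columns, the matrix in (R3) is therefore one of the matrices in (8). It follows that

$$E_q(L^{O(1)})+1\geq2^{\Omega(s\beta)}.$$

By the maximality of $s$, we have $N_q(L)\leq(L2^{(s+1)\beta})^{O(1)}$ in case (A) and $N_q(L)\leq L^{O(s\beta)}$ in case (B). The two claims follow. □

### 6.2. Algorithms

**Proposition 8** *Fix $\mu\in\mathbb Q^{q+1}$ with a positive component. Given the MOLP and the functions of Theorem 1, satisfiability of $\varphi$ reduces in polynomial time to (3) over $X^R$ with $q$ objectives, and to (2) over $X^R$ with $q+1$ objectives.*

*Proof.* Put $h=-\Psi_\varphi$. By Theorem 1, the value of (3) is at least 1 if $\varphi$ is satisfiable and at most 0 otherwise.

For (2), number the objectives so that $\mu_{q+1}>0$. Compute a short bound $B$ on $|\sum_{k\leq q}\mu_k\hat C_kx|$ over $X^R$. Append to $\hat C$ the objective $(2B+1)h/\mu_{q+1}$.

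Suppose that $z$ satisfies $\varphi$. The point $x^z$ remains efficient, because it is the unique minimiser of a nonnegative weighted sum. Hence the value of (2) is at least $B+1$.

Suppose that $\varphi$ is unsatisfiable. Apply Proposition 1 to the last unit vector. It shows that the largest non-dominated value of the last objective is attained at a solution that is efficient for $\hat C$. That value is at most 0, so the value of (2) is at most $B$. □

We use the following form of FPT ≠ W[1].

**Hypothesis (H)** *For every $c$ there is a $k$ such that, for all sufficiently large $\nu$, no Boolean circuit of size $\nu^c$ decides whether a graph with $\nu$ vertices has a clique of size $k$.*

The hypothesis refers to circuits because the members of an arbitrary class that have large non-dominated sets may be hard to find. It refers to all large $\nu$ because such members may occur only at sparse lengths.

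**THEOREM 3** *Assume (H). Fix $q\geq2$ and $\mu\in\mathbb Q^{q+1}$ with a positive component. Let $\mathcal C$ be closed under powers and have small edge directions. The following are equivalent.*

1. *$N_q$ is polynomially bounded.*
2. *Problem (2) with $q+1$ objectives can be solved on $\mathcal C$ in polynomial time.*
3. *Problem (3) with $q$ objectives can be solved on $\mathcal C$ in polynomial time.*
4. *$E_q$ is polynomially bounded.*

*Proof.* Statements 1 and 4 are equivalent by Theorem 2, and statement 1 implies statements 2 and 3 by Proposition 2. These steps do not use (H).

Suppose that statement 2 or 3 holds but statement 1 fails. Let $c$ be the constant of Theorem 1 for $\mathcal C$, and fix $k\geq2$. For infinitely many $L$ we have $N_q(L)\geq(L(2L)^k)^c$. For each such $L$, condition (A) holds with $s=k$ and $\beta=\lceil\log L\rceil$. Theorem 1 then gives data of length at most $(2L^2)^c$, which we wire into a circuit.

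Given a graph with $L$ vertices, forbid on each pair of positions every pair of symbols that does not name two adjacent vertices. This system is satisfiable exactly when the graph has a $k$-clique. Proposition 8 and the assumed algorithm yield a circuit of size $L^{c'}$ for this problem, where $c'$ does not depend on $k$. This holds for every $k$ and infinitely many $L$, contrary to (H). □

The remaining cases of (2), namely $\mu\leq0$ or $p\leq2$, are always polynomial. Under (H), Theorem 3 thus classifies (2) on these classes for every fixed $p$ and rational $\mu$.

The reduction also has a quantitative form that needs no hypothesis.

**THEOREM 4** *Let $q$ and $\mu$ be as in Theorem 3 and let $\mathcal C$ be closed under powers. Suppose that (2) with $q+1$ objectives, or (3) with $q$ objectives, can be solved on $\mathcal C$ in nondecreasing time $T(L)\geq L$. Then there is a constant $c$ such that, for all $L\geq2$, 3-SAT with $s$ variables has circuits of size $T(L^c)^c$ whenever*

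$$s\leq\frac{\log N_q(L)}{c\log L}.$$

*If $\mathcal C$ has small edge directions, the same holds whenever $s\leq(\log N_q(L))/c$.*

*Proof.* A 3-CNF formula is a constraint system with $\beta=1$. For large $c$, the first bound on $s$ implies condition (B). The second implies condition (A) if $2^s\geq L$, and if $2^s<L$ exhaustive search has size $L^{O(1)}$. Now apply Proposition 8 and simulate the algorithm by a circuit. □

For example, suppose that $N_q(L)\geq2^{L^\epsilon}$ for some $\epsilon>0$ and all large $L$. Then on any class closed under powers, a polynomial algorithm for either problem implies NP ⊆ P/poly.

## 7. Consequences for Network Problems

The theorems convert known counts of breakpoints into lower bounds, with no further construction. Efficiency here refers to the linear programme, so the efficient vertices are the supported efficient solutions of the combinatorial problem.

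**Corollary 1**

1. *For $s$–$t$ path polytopes of acyclic digraphs, $E_2(L)=L^{\Theta(\log L)}$, and (2) with three objectives can be solved in time $L^{O(\log L)}$.*
2. *For perfect matching polytopes of bipartite graphs, $E_2(L)\geq L^{\Omega(\log L)}$.*
3. *For capacitated flow polytopes, $E_2(L)\geq2^{L^{\Omega(1)}}$.*

*Under (H), problem (2) has no polynomial algorithm on any of these classes, for any fixed $p\geq3$ and any rational $\mu$ with a positive component.*

*Proof.* All three classes have $\Delta=1$. Powers are obtained by series composition for paths and by disjoint union otherwise.

For paths, $N_2(L)\leq L^{O(\log L)}$ by Gusfield [12]. The matching lower bound is due to Carstensen [3], and holds with short weights by [9, 18]. Splitting the inner nodes of an acyclic digraph turns its $s$–$t$ paths into the perfect matchings of a bipartite graph, so the lower bound carries over to matchings. For flows, $N_2(L)\geq2^{L^{\Omega(1)}}$ by Ruhe [20].

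Appending zero objectives preserves the number of non-dominated extreme points. The claims now follow from Proposition 2 and Theorems 2 and 3. □

## 8. Conclusion

We have compared optimisation over the efficient set with enumeration on every class of polytopes that is closed under powers and has small edge directions. For a fixed number of objectives, the convex hulls of the efficient sets have formulations of polynomial size exactly when there are polynomially many non-dominated extreme points. Under (H), the same count decides polynomial solvability. Restricting the preference function to objective space then gains exactly the one objective that is removed on the boundary of the weight set. These are worst-case statements up to polynomial factors, and they leave room for the practical speed-ups reported in [15].

Two questions remain open. We do not know whether the logarithmic factor in Theorems 2 and 4 can be removed for polytopes with arbitrary edge directions. Our proofs also use an explicit inequality description, so they do not cover polytopes that are given only by a separation oracle.
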